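# Instance-Adaptive Layers Give Sample-Optimal Stable Low-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d\times d$ matrix of rank $k$ can be recovered exactly from $O(kd\log d)$ random Pauli coefficients. Known guarantees with optimal sensitivity to noise need more samples, because they rely on restricted isometry. We close this gap for every bounded design, including designs with unknown covariance. If the population restricted eigenvalue is $\alpha$, then $O(k\alpha^{-1}\log(d/\alpha\delta))$ samples suffice for a polynomial-time method to reach error $O(\sigma/\sqrt\alpha)$ with probability $1-\delta$. The noise only needs a second moment bounded by $\sigma^2$, and the sample size does not depend on the signal-to-noise ratio. The method carries the instance-adaptive thresholds and support selection of HyperLISTA over to the allocation of samples. We prove a matching lower bound when $k\le\sqrt d$ and $\alpha,\delta\ge d^{-O(1)}$. For sparse vectors, we also show that exhaustive search for the sparsest fit can need a factor $\log k$ more samples.

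## 1 Introduction

This paper concerns trace regression. An unknown $d\times d$ matrix $X^*$ of rank at most $k$ is to be estimated from $m$ independent copies of a pair $(A,y)$ with

$$y=\langle A,X^*\rangle+\xi. \tag{1}$$

The random design matrix $A$ has operator norm at most one. The term $\xi$ collects measurement noise and model error. Taking $A$ to be a random Pauli matrix gives compressed quantum state tomography. Taking all matrices to be diagonal gives sparse linear regression with bounded features.

Two kinds of analysis are available for (1). Dual certificates give exact recovery at the optimal sample size for isotropic designs, but their bounds lose accuracy under noise. Restricted isometry and restricted eigenvalue arguments give the right dependence on noise, but they need more samples. We obtain both advantages together, without assuming isotropy.

### 1.1 Related Works

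Gross [4] proved exact recovery from $O(kd\log d)$ Pauli coefficients. The noisy bounds obtained from dual certificates lose dimension-dependent factors [5]. Liu [6] obtained stable recovery through restricted isometry with $O(kd\log^6 d)$ coefficients.

For sparse vectors and isotropic designs, Candès and Plan [7] use $O(k\log d)$ samples and lose a factor of up to $\log^2 d$ in the error. Kueng and Gross [8] treat anisotropic designs and leave noise aside. Their sample size involves the condition number, and they also require the features to stay bounded after multiplication by the inverse covariance.

Stable recovery under general bounded designs has been obtained by transferring the population restricted eigenvalue to the sample [9, 10, 11]. The best of these bounds has order $(k/\alpha)\log^2(k/\alpha)\log d$. For Fourier designs, $O(k\log k\log d)$ samples suffice [12, 15]. This transfer cannot hold at $O(k\log d)$ samples, because subsampled Walsh matrices then have sparse null vectors [14].

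Multistage stochastic mirror descent [16, 17] avoids the transfer by using fresh samples in every stage. It spends order $k\log d$ samples each time it halves the error, so its sample size grows with the logarithm of the signal-to-noise ratio.

Our starting point is HyperLISTA, due to Chen, Liu, Wang and Yin [1], which builds on support selection [2, 3]. Its layers leave the largest entries unshrunk and threshold the others in proportion to the current error, which controls false positives. Its parameters are computed from the residual of the instance being solved. The analysis in [1] shows that instance-dependent parameters can beat the linear rate of parameters fixed in advance. That work counts layers for a fixed dictionary and does not consider sample complexity or low rank.

### 1.2 Our Contributions

We ask: *does stable recovery under a bounded design require more samples than exact recovery?*

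First, we show that $O(k\alpha^{-1}\log(d/\alpha\delta))$ samples suffice for stable recovery in polynomial time (Theorem 1). No upper eigenvalue bound is assumed. For Pauli measurements, this lowers the sample size for stable recovery of a fixed matrix to the optimal $O(kd\log d)$ (Corollary 1).

Second, when the noise is uncorrelated with the design, we obtain the usual Lasso rate at every sample size above this threshold (Theorem 2).

Lastly, we prove a lower bound for all estimators and a larger one for exhaustive search (Theorem 3).

The main new ingredients are a search set that controls false positives even though eigenspaces rotate (Lemma 2), and a bound on the total difficulty of all layers (Lemma 4). Together they allow all but logarithmically many layers to share one block of samples. Borrowed tools are credited where they appear.

## 2 Assumptions and Preliminaries

**Mathematical Notations:** Let $d\ge3$ and $1\le k\le d$. Let $\mathcal H$ be the space of real diagonal, real symmetric, or complex Hermitian $d\times d$ matrices, with $\langle U,V\rangle=\operatorname{tr}(UV)$. We write $\|\cdot\|_p$ for the Schatten norm, so $p=1,2,\infty$ give the nuclear, Frobenius and operator norms. In the diagonal case these are the vector norms, and rank is sparsity.

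For an orthogonal projector $Q$, put $\mathcal T_QV=V-QVQ$. This is an orthogonal projection, and $\mathcal T_QV$ has rank at most $2\operatorname{rank}(I-Q)$. We write $[t]_B$ for $t$ clipped to $[-B,B]$, and $\hat{\mathbb E}_S$ for the average over a set $S$ of samples. Finally, $\|V\|_\Sigma^2=\mathbb E\langle A,V\rangle^2$.

**Assumption 1.** The matrices $A,X^*\in\mathcal H$ and the noise satisfy $\|A\|_\infty\le1$, $\operatorname{rank}X^*\le k$ and $\mathbb E\xi^2\le\sigma^2$. For some $\alpha\in(0,1]$,

$$\|V\|_\Sigma^2\ge\alpha\|V\|_2^2\quad\text{for all }V\in\mathcal H\text{ with }\|V\|_1\le30\sqrt k\,\|V\|_2. \tag{2}$$

Condition (2) concerns only the population. The noise may be biased and may depend on $A$. We measure estimation and prediction error together by

$$\|V\|_\vee=\max\{\|V\|_2,\ \|V\|_\Sigma/\sqrt\alpha\}.$$

The projector onto the kernel of $X^*$ is denoted by $Q_*$.

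**Mirror Descent:** Fix $p=1+1/\ln d$ and $p'=1+\ln d$. For a projector $Q\in\mathcal H$ and radii $a,b>0$, define

$$\mathcal K(Q,a,b)=\{U\in\mathcal H:\ \|\mathcal T_QU\|_2\le a,\ \|QUQ\|_p\le b\},$$

$$\Psi_Q(U)=4k\|\mathcal T_QU\|_2^2+8\ln d\,\|QUQ\|_p^2.$$

Let $\Pi(G)$ maximize $\langle G,U\rangle-\Psi_Q(U)$ over $U\in\mathcal K(Q,a,b)$. With $H=QGQ$, it has the closed form

$$\Pi(G)=\min\Big\{\frac1{8k},\frac a{\|\mathcal T_QG\|_2}\Big\}\mathcal T_QG+\min\Big\{b,\frac{\|H\|_{p'}}{16\ln d}\Big\}\frac{\operatorname{sign}(H)|H|^{p'-1}}{\|H\|_{p'}^{p'-1}},$$

where a term is zero if its matrix is zero. The standard regret bound takes the following form.

**Lemma 1.** Suppose $\operatorname{rank}(I-Q)\le2k$. Let $\Delta_1,\dots,\Delta_n\in\mathcal H$ and $G_t=\sum_{i<t}\Delta_i$. For every $W\in\mathcal K(Q,a,b)$,

$$\sum_{t=1}^n\langle\Delta_t,W-\Pi(G_t)\rangle\le\Psi_Q(W)+\frac12\sum_{t=1}^n\|\Delta_t\|_\infty^2.$$

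**Parameters:** Fix $\delta\in(0,1)$. Let $L=4^J$ be the smallest power of four with $L\ge\ln(d/\alpha\delta)$, so that $L\ge4$. For a sufficiently large absolute constant $C_0$ and $0\le j\le J$, set

$$n_0=\lceil C_0k/\alpha\rceil,\qquad n_j=4^jn_0,\qquad q_j=4^jk/L,\qquad M=16Ln_0.$$

We also put $\varepsilon=10^{-4}$ and $\rho_*=2\sigma/(\varepsilon\sqrt\alpha)$.

## 3 Methodologies and Theories

Each layer receives an estimate $Z$ with $\|Z-X^*\|_2\le\rho$ and tries to halve this radius. We describe where it searches, how it searches, and how it decides on the number of fresh samples. Proofs are in the appendices.

### 3.1 Preparation: Support Selection for Eigenspaces

Choose an *allowance* $q\in(0,k]$ and set the threshold $\theta=\rho/\sqrt q$. Let $P$ be the spectral projector of $Z$ onto eigenvalues of magnitude greater than $\theta$, and let $Q=I-P$. The search set is

$$\mathcal C(Z,\rho,q)=PZ+\mathcal K(Q,\ \rho,\ 4\sqrt q\,\rho).$$

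As in support selection, the large components are trusted, and only the remainder is constrained to be small in nuclear norm.

Whether the allowance is large enough depends on the eigenvalues $\lambda_i$ of $X^*$. Define

$$N(\theta)=\sum_{i:\,|\lambda_i|\le2\theta}\frac{|\lambda_i|}{2\theta}.$$

We call $(\rho,q)$ *adequate* if $N(\rho/\sqrt q)\le q$. Since $N\le k$, the pair $(\rho,k)$ is always adequate. Also define

$$\mathcal V_q=\{V\in\mathcal H:\ \|V\|_2\le1,\ \|Q_*VQ_*\|_1\le14\sqrt q,\ \|V\|_\Sigma^2=\alpha/4\}.$$

Every $V\in\mathcal V_q$ satisfies $\|V\|_1\le\sqrt{2k}+14\sqrt k\le16\sqrt k$.

**Lemma 2.** Suppose $\|Z-X^*\|_2\le\rho$, and let $X\in\mathcal C(Z,\rho,q)$.

- (a) The rank of $P$ is at most $2k$.
- (b) $\|Q_*XQ_*\|_1\le14\sqrt q\,\rho$.
- (c) If $(\rho,q)$ is adequate, then $X^*\in\mathcal C(Z,\rho,q)$ and $\|X-X^*\|_1\le30\sqrt k\,\rho$.
- (d) If $\|X-X^*\|_\vee>\rho/2$, then $t(X-X^*)/\rho\in\mathcal V_q$ for some $t\in(0,1)$.

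Part (b) replaces the "no false positives" property of [1]. It holds even when the allowance is inadequate. By part (d), every bad candidate is witnessed by a member of $\mathcal V_q$, a set that depends on neither $Z$ nor $\rho$.

### 3.2 Uniform Parameters: Linear Convergence

Put $B=30\sqrt k\,\rho$, and let $\Pi$ be the map for $\mathcal K(Q,\rho,4\sqrt q\rho)$. Given batches of samples $S_1,\dots,S_n$, start from $G_1=0$ and iterate

$$X_t=PZ+\Pi(G_t),\qquad G_{t+1}=G_t+\hat{\mathbb E}_{S_t}\big([y-\langle A,X_t\rangle]_B\,A\big). \tag{3}$$

The output is $\bar X=\frac1n\sum_tX_t$, which lies in $\mathcal C(Z,\rho,q)$. The next lemma adapts the analysis of $p$-norm least mean squares [18].

**Lemma 3.** Suppose $\|Z-X^*\|_2\le\rho$ and $(\rho,q)$ is adequate. Put $D=(4k+128q\ln d)\rho^2$. For arbitrary batches,

$$\sum_t\hat{\mathbb E}_{S_t}\langle A,X_t-X^*\rangle^2\le2D+4\sum_t\hat{\mathbb E}_{S_t}[\xi]_B^2.$$

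Halving the radius therefore costs about $(k+q\log d)/\alpha$ fresh samples. The safe choice $q=k$ gives a linear rate of the kind found in [17].

### 3.3 Instance-Adaptive Parameters: From Linear Convergence to a Finite Sample Budget

Any particular layer needs a large allowance for some matrix $X^*$. A single matrix, however, cannot make many layers expensive.

**Lemma 4.** For every $R>0$, the sum of $n_j$ over all pairs $(\ell,j)$ with $\ell\ge0$, $0\le j\le J$ and $(2^{-\ell}R,q_j)$ inadequate is at most $3Ln_0$.

In particular, the smallest allowance $q_0=k/L$ is adequate in all but $3L$ layers. There are infinitely many remaining layers, so they must reuse samples. The next lemma permits this.

**Lemma 5.** Let $S$ consist of $M$ independent samples. With probability at least $1-\delta/2$,

$$\hat{\mathbb E}_S\langle A,V\rangle^2\ge\alpha/2500\qquad\text{for all }V\in\mathcal V_{q_0}.$$

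This is a one-sided, anisotropic matrix version of the weak restricted isometry property of [7]. The proof turns a mistake bound into a short description, as in [21]. It shares one potential among all scales, an idea from the entropic descent method of Burstein, Iosevich and Krause [12, 13]. Uniformity costs one extra logarithm, which the small allowance $k/L$ absorbs.

### 3.4 The Algorithm: Choosing the Allowance from the Residual

Adequacy cannot be observed. Each layer therefore increases its allowance until the observed residual is small.

> **Algorithm 1**
>
> **Input:** $k,\alpha,\delta$, a radius $R>0$, and three disjoint blocks of $M$ samples, called the *pool*, the *stream* and the *holdout*.
>
> Set $X^{(0)}=0$. In layer $\ell=0,1,2,\dots$, put $Z=X^{(\ell)}$ and $\rho=2^{-\ell}R$. For $j=0,\dots,J$, make the following *attempt*, whose *size* is $n_j$.
>
> 1. If $j\ge1$ and fewer than $n_j$ stream samples are unused, halt.
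> 2. Run $n_j$ steps of (3) on $\mathcal C(Z,\rho,q_j)$. If $j=0$, every batch is the whole pool. Otherwise each batch is the next unused stream sample.
> 3. Let $S$ be the pool if $j=0$ and the holdout otherwise. Accept if
> $$\big(\hat{\mathbb E}_S[y-\langle A,\bar X\rangle]_B^2\big)^{1/2}\le\sqrt\alpha\,\rho/100\quad\text{and}\quad\|\bar X-Z\|_2\le2\rho. \tag{4}$$
> On acceptance, set $X^{(\ell+1)}=\bar X$ and begin the next layer.
>
> If all attempts in a layer are rejected, halt. After halting, all later iterates equal the last one.

**Theorem 1 (Stable recovery).** Let Assumption 1 hold and let $\|X^*\|_2\le R$. Algorithm 1 uses

$$3M=O\Big(\frac k\alpha\log\frac d{\alpha\delta}\Big)$$

samples. With probability at least $1-\delta$,

$$\|X^{(\ell)}-X^*\|_2\le\max\Big\{2^{-\ell}R,\ \frac{10^5\sigma}{\sqrt\alpha}\Big\}\qquad\text{for all }\ell\ge0. \tag{5}$$

On the same event, $\|X^{(\ell+1)}-X^*\|_\vee\le2^{-\ell-1}R$ whenever $2^{-\ell}R\ge\rho_*$.

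The algorithm uses neither $\sigma$ nor the covariance. If $\sigma=0$, its iterates converge to $X^*$ from this fixed sample. Each layer takes $\operatorname{poly}(d,M)$ operations, counting eigendecompositions and real powers as primitives. Appendix C explains how to choose $R$ from data.

The order $\sigma/\sqrt\alpha$ cannot be improved under Assumption 1. If $\|\cdot\|_\Sigma^2=\alpha\|\cdot\|_2^2$, two rank-$k$ matrices at distance $\sigma/\sqrt\alpha$ can generate the same data, because their difference can be absorbed into $\xi$.

### 3.5 Going Below the Noise Level

When the noise is uncorrelated with the design, further layers with growing batches reduce the error further. This last phase follows the multistage scheme of [16, 17].

**Theorem 2 (Statistical rate).** In addition to the hypotheses of Theorem 1, suppose that $\mathbb E[\xi A]=0$ and that the bound $\sigma>0$ is known. There is an absolute constant $C$ such that, given $m\ge CkL/\alpha$ samples, an estimator computable in time polynomial in $d$, $m$ and $\log(2+R/\sigma)$ satisfies

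$$\|\hat X-X^*\|_\Sigma^2\le C\,\frac{\sigma^2kL}{\alpha m},\qquad\|\hat X-X^*\|_2^2\le C\,\frac{\sigma^2kL}{\alpha^2m}$$

with probability at least $1-2\delta$.

## 4 Pauli Measurements and Lower Bounds

**Corollary 1.** Let $d$ be a power of two and let $A$ be uniform over the $d^2$ Pauli matrices. Let $X$ be any Hermitian matrix with $\|X\|_2\le R$, and let $X_k$ be a best rank-$k$ approximation of it. Suppose $y=\langle A,X\rangle+\zeta$ with $\mathbb E\zeta^2\le\tau^2$. From $O(kd\log(d/\delta))$ samples, with probability at least $1-\delta$,

$$\|X^{(\ell)}-X\|_2\le2^{-\ell}R+C\big(\|X-X_k\|_2+\sqrt d\,\tau\big)\qquad\text{for all }\ell.$$

*Proof.* The Pauli matrices divided by $\sqrt d$ form an orthonormal basis, so $\|V\|_\Sigma^2=\|V\|_2^2/d$. Apply Theorem 1 with $\alpha=1/d$, $X^*=X_k$ and $\sigma=\|X-X_k\|_2/\sqrt d+\tau$. ∎

**Theorem 3 (Lower bounds).** Both statements concern noiseless data. Let $r,s$ be positive integers.

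- (a) Let $d=2^s$ and $k=2^r$, with $s\ge\max\{8,2r\}$. For every $\alpha\in(0,1]$ there is a design satisfying Assumption 1 with the following property. Any estimator that achieves $\|\hat X-X^*\|_2<\|X^*\|_2/2$ with probability at least $1/2$, for every $X^*$ of rank $k$, needs $m\ge ks/(24\alpha)$. The same holds for the Pauli design, with $\alpha=1/d$.
- (b) Let $k=2^{r+1}$ and $d=k+2^s$, with $s\ge4r$. There are a diagonal design satisfying Assumption 1 with $\alpha=1/16$ and a fixed $k$-sparse vector $x^*$ with the following property. If $m\le krs/40$, then with probability at least $1-(e^{s/7}-1)^{-1}$, every sparsest vector $\hat x$ that fits the data has $\|\hat x-x^*\|_2^2\ge\|x^*\|_2^2/2$.

Part (a) matches Theorem 1 when $\alpha,\delta\ge d^{-O(1)}$. Part (b) shows that searching for the sparsest fit needs $\Omega(k\log k\log d)$ samples on an instance where Algorithm 1 needs $O(k\log d)$.

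## 5 Conclusions and Discussions

Letting each layer choose its threshold and sample size from the residual makes stable recovery possible at the sample size of exact recovery. This holds for low-rank matrices and sparse vectors under any bounded design with a population restricted eigenvalue.

The guarantees are for a fixed target. In the setting of Theorem 3(b), no guarantee for all targets at once is possible at this sample size. The constants are large and unoptimized, and we make no claim about practical performance. We do not know whether the term $\log(1/\alpha)$ is needed when $\alpha$ is smaller than every inverse polynomial in $d$.

## References

[1] X. Chen, J. Liu, Z. Wang, W. Yin. Hyperparameter tuning is all you need for LISTA. NeurIPS, 2021.

[2] X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. NeurIPS, 2018.

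[3] Y. Wang, W. Yin. Sparse signal reconstruction via iterative support detection. SIAM J. Imaging Sci., 2010.

[4] D. Gross. Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory, 2011.

[5] D. Gross, Y.-K. Liu, S. Flammia, S. Becker, J. Eisert. Quantum state tomography via compressed sensing. Phys. Rev. Lett., 2010.

[6] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. arXiv:1103.2816.

[7] E. Candès, Y. Plan. A probabilistic and RIPless theory of compressed sensing. arXiv:1011.3854.

[8] R. Kueng, D. Gross. RIPless compressed sensing from anisotropic measurements. arXiv:1205.1423.

[9] M. Rudelson, S. Zhou. Reconstruction from anisotropic random measurements. arXiv:1106.1151.

[10] S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994.

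[11] B. Adcock, S. Brugiapaglia, A. Gupta. The devil in the (de)tails: an improved recovery guarantee for sparse approximation. arXiv:2606.26459.

[12] W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

[13] W. Burstein, A. Iosevich, B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025.

[14] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. FOCS, 2019.

[15] V. Nakos, Z. Song, Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. arXiv:1909.11123.

[16] A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. NeurIPS, 2012.

[17] A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. Information and Inference, 2023.

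[18] J. Kivinen, M. Warmuth, B. Hassibi. The p-norm generalization of the LMS algorithm for adaptive filtering. IEEE Trans. Signal Process., 2006.

[19] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[20] S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. JMLR, 2012.

[21] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

[22] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[23] I. Haviv, O. Regev. The list-decoding size of Fourier-sparse Boolean functions. CCC, 2015.

## A Proofs of Lemmas 1–4

**Proof of Lemma 1.** For $1<p\le2$, Schatten norms satisfy [19]

$$\tfrac12\big(\|U+V\|_p^2+\|U-V\|_p^2\big)\ge\|U\|_p^2+(p-1)\|V\|_p^2.$$

Our choice of $p$ gives $\|\cdot\|_p\le\|\cdot\|_1\le e\|\cdot\|_p$, and $\mathcal T_QV$ has rank at most $4k$. Hence

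$$\tfrac12\big(\Psi_Q(U+V)+\Psi_Q(U-V)\big)-\Psi_Q(U)\ge4k\|\mathcal T_QV\|_2^2+8\|QVQ\|_p^2\ge\|\mathcal T_QV\|_1^2+\|QVQ\|_1^2\ge\tfrac12\|V\|_1^2.$$

Thus $\Psi_Q$ is 1-strongly convex in the nuclear norm. The conjugate of a closed 1-strongly convex function is 1-smooth in the dual norm [20]. So $\Phi(G)=\max_{U\in\mathcal K}\{\langle G,U\rangle-\Psi_Q(U)\}$ satisfies

$$\Phi(G_{t+1})\le\Phi(G_t)+\langle\Delta_t,\Pi(G_t)\rangle+\tfrac12\|\Delta_t\|_\infty^2.$$

Sum over $t$, and use $\Phi(0)=0$ and $\Phi(G_{n+1})\ge\langle G_{n+1},W\rangle-\Psi_Q(W)$. ∎

**Proof of Lemma 2.** Put $E=Z-X^*$, so that $Q_*Z=Q_*E$.

(a) The pseudoinverse $(PZ)^+$ has operator norm at most $1/\theta$, and $P=Z(PZ)^+$. Therefore $\|Q_*P\|_2\le\rho/\theta=\sqrt q$. It follows that

$$\operatorname{tr}P=\operatorname{tr}((I-Q_*)P)+\|Q_*P\|_2^2\le k+q\le 2k.$$

(b) Write $X=PZ+U$ and $U=PU+QUP+QUQ$. We have $\|PU\|_2^2+\|QUP\|_2^2=\|\mathcal T_QU\|_2^2\le\rho^2$ and $\|ZQ_*\|_2\le\rho$. Hölder's inequality gives

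$$\|Q_*XQ_*\|_1\le\|Q_*P\|_2\big(\|ZQ_*\|_2+\|PU\|_2+\|QUP\|_2\big)+\|QUQ\|_1\le(1+\sqrt2+4e)\sqrt q\,\rho.$$

The constant is less than 14.

(c) Write $X^*=\sum_i\lambda_iu_iu_i^*$ with orthonormal $u_i$. Then $\|QX^*Q\|_1\le\sum_i|\lambda_i|\,\|Qu_i\|^2$. By adequacy, the terms with $|\lambda_i|\le2\theta$ contribute at most $2\theta N(\theta)\le2\sqrt q\,\rho$.

For the other terms, use $(Z-\lambda_iI)Qu_i=QEu_i$. On the range of $Q$, the eigenvalues of $Z$ have magnitude at most $\theta<|\lambda_i|/2$. Hence $\|Qu_i\|\le2\|Eu_i\|/|\lambda_i|$. These terms contribute at most $(2/\theta)\sum_i\|Eu_i\|^2\le2\sqrt q\,\rho$.

We conclude that $\|QX^*Q\|_p\le4\sqrt q\,\rho$. Also $\|\mathcal T_Q(X^*-PZ)\|_2=\|\mathcal T_QE\|_2\le\rho$, so $X^*\in\mathcal C$. By (a), the nuclear-norm diameter of $\mathcal C$ is at most $2(2\sqrt k+4e\sqrt q)\rho\le30\sqrt k\,\rho$.

(d) Choose $t\in(0,1)$ so that $V=t(X-X^*)/\rho$ has $\|V\|_\vee=1/2$. By (b), $\|Q_*VQ_*\|_1\le14\sqrt q$. It remains to show that $\|V\|_\Sigma^2=\alpha/4$. This is immediate unless $\|V\|_2=1/2$. In that case

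$$\|V\|_1\le\sqrt{2k}/2+14\sqrt k\le30\sqrt k\,\|V\|_2,$$

so (2) gives $\|V\|_\Sigma^2\ge\alpha/4$. The reverse inequality follows from $\|V\|_\vee=1/2$. ∎

**Proof of Lemma 3.** Apply Lemma 1 with $W=X^*-PZ$. This is allowed by Lemma 2(a) and (c), and $\Psi_Q(W)\le D$.

Put $e_t=\langle A,X^*-X_t\rangle$ and $r_t=[e_t+\xi]_B$. The increment in (3) has squared operator norm at most $\hat{\mathbb E}_{S_t}r_t^2$. Hence

$$\sum_t\hat{\mathbb E}_{S_t}\big(r_te_t-r_t^2/2\big)\le D. \tag{6}$$

Now $2r_te_t-r_t^2=e_t^2-(r_t-e_t)^2$. Lemma 2(c) gives $|e_t|\le B$, so $|r_t-e_t|\le\min\{|\xi|,2B\}\le2|[\xi]_B|$. Substituting into (6) proves the claim. ∎

**Proof of Lemma 4.** The thresholds $\theta=2^{-\ell}R/\sqrt{q_j}$ lie on one geometric grid of ratio 2. Each nonzero eigenvalue contributes to $\sum_\theta N(\theta)$ a geometric series of ratio $1/2$ whose largest term is at most 1. Therefore $\sum_\theta N(\theta)\le2k$.

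For fixed $\theta$, the allowances $q_j<N(\theta)$ sum to at most $\frac43N(\theta)$. The pair $(\theta,j)$ determines $\ell$. So the sum of $q_j$ over all inadequate pairs is at most $8k/3$. Finally, $n_j=q_jLn_0/k$. ∎

## B Proof of Lemma 5

We first record a concentration bound. Let $Y_1,\dots,Y_M\in[0,b]$ be adapted random variables with conditional means $\mu_t$, where $b=900k$. By convexity, the conditional expectations of $e^{Y_t/b}$ and $e^{-Y_t/b}$ are at most $e^{2\mu_t/b}$ and $e^{-\mu_t/(2b)}$. Take $C_0\ge675/\varepsilon^2$, so that $6Lb/M\le\varepsilon^2\alpha/2$. Markov's inequality then shows that, with probability at least $1-2e^{-6L}$, the averages satisfy

$$\bar Y\le2\bar\mu+\varepsilon^2\alpha/2,\qquad\bar\mu\le2\bar Y+\varepsilon^2\alpha. \tag{7}$$

**Step 1: a second sample.** Let $S'$ be an independent sample of size $M$. For each fixed $V\in\mathcal V_{q_0}$, (7) gives $\hat{\mathbb E}_{S'}\langle A,V\rangle^2\ge\alpha/9$ with probability at least $1/2$. The failure probability in the lemma is therefore at most twice the probability that some $V\in\mathcal V_{q_0}$ satisfies

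$$\hat{\mathbb E}_S\langle A,V\rangle^2<\alpha/2500\quad\text{and}\quad\hat{\mathbb E}_{S'}\langle A,V\rangle^2\ge\alpha/9. \tag{8}$$

To generate $S$ and $S'$, draw $A_1,\dots,A_{2M}$ and split each pair $\{i,M+i\}$ between them by a fair coin. We condition on the matrices and show that (8) has probability at most $\delta/4$ over the coins.

**Step 2: short descriptions at every scale.** Let $\Pi$ be the map for $\mathcal K(Q_*,1,14\sqrt{q_0})$. Every $V\in\mathcal V_{q_0}$ lies in this set and has

$$\Psi_{Q_*}(V)\le4k+1568\,q_0\ln d\le1600k.$$

Put $\gamma_h=16\sqrt k\,2^{-h}$ for $h=1,\dots,M$. Given $V$, start with $G=0$ and go through the levels $h$ in increasing order. At level $h$, as long as some index $i\le2M$ has $|\langle A_i,V-\Pi(G)\rangle|>\gamma_h$, add $\pm\gamma_hA_i$ to $G$, using the sign of that inner product.

In Lemma 1, such an update adds more than $\gamma_h^2$ to the left side and at most $\gamma_h^2/2$ to the right side. So the procedure terminates, and the squared step sizes sum to at most $3200k$. Let $T_h$ count all updates up to the end of level $h$. Summing a geometric series for each update gives

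$$\sum_hT_h\gamma_h^2\le\tfrac43\cdot3200k. \tag{9}$$

Let $G^{(h)}$ be the value of $G$ after level $h$, and put $I_h=\{i:|\langle A_i,\Pi(G^{(h)})\rangle|>2\gamma_h\}$. Then

$$\{i:|\langle A_i,V\rangle|>3\gamma_h\}\subseteq I_h\subseteq\{i:|\langle A_i,V\rangle|>\gamma_h\}. \tag{10}$$

The set $I_h$ is determined by $h$ and a list of $T_h$ triples (index, sign, level). There are at most $(4M^2)^T$ lists of length $T$, and the sets they describe do not depend on the coins.

**Step 3: a union bound.** Fix an index set $I$. Since $(e^{1/2}+e^{-3/2})/2<1$, independence of the coins gives

$$\mathbb E\exp\big((|I\cap S'|-3|I\cap S|)/2\big)\le1.$$

Apply Markov's inequality and take a union bound over all levels and lists. With probability at least $1-\delta/4$, for every $V$ and $h$,

$$|I_h\cap S'|\le3|I_h\cap S|+2T_h\ln(8M^2)+2\ln(8M/\delta). \tag{11}$$

**Step 4: summing the scales.** Every real $z$ with $|z|\le16\sqrt k$ satisfies

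$$z^2\le9\gamma_M^2+36\sum_h\gamma_h^2\mathbf 1\{|z|>3\gamma_h\},\qquad\sum_h\gamma_h^2\mathbf 1\{|z|>\gamma_h\}\le\tfrac43z^2.$$

Combine these inequalities with (9)–(11). For an absolute constant $C'$ that does not depend on $C_0$,

$$\hat{\mathbb E}_{S'}\langle A,V\rangle^2\le144\,\hat{\mathbb E}_S\langle A,V\rangle^2+C'k\ln(8M/\delta)/M.$$

We have $\ln(8M/\delta)\le L(2+\ln(256C_0))$ and $M\ge16C_0kL/\alpha$. The last term is therefore at most $\alpha/20$ when $C_0$ is large. Since $144/2500+1/20<1/9$, this excludes (8). ∎

## C Proof of Theorem 1

Call an attempt *regular* if $\rho\ge\rho_*$ and $\|Z-X^*\|_2\le\rho$. Call it *proper* if, in addition, $(\rho,q_j)$ is adequate. We show that regular attempts accept only accurate candidates, that few proper attempts are rejected, and that the stream does not run out.

**Step 1: four events.**

(E1) In each of the three blocks, the average of $\min\{\xi^2/\rho_*^2,900k\}$ is at most $\varepsilon^2\alpha$. This follows from (7), since the mean is at most $\varepsilon^2\alpha/4$. If $\sigma=0$, read the variable as zero. Note that it dominates $[\xi]_B^2/\rho^2$ for every $\rho\ge\rho_*$.

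(E2) The pool satisfies the conclusion of Lemma 5.

(E3) For every candidate $\bar X$ tested on the holdout, (7) holds on the holdout for $Y=[\langle A,\bar X-X^*\rangle]_B^2/\rho^2$.

For (E3) we use the description-length argument of [22]. Condition on the pool and the stream. The run is then determined by the outcomes of the holdout tests. Each such test uses up at least $4n_0$ stream samples, so there are at most $4L$ tests, whatever their outcomes. Hence fewer than $2^{4L}$ pairs $(\bar X,\rho)$ can ever be tested, and this family is independent of the holdout. Apply (7) to each pair.

(E4) Inequality (7) holds along the stream for the following variables. If a stream sample is used in a proper attempt with current iterate $X_t$, let $Y=\langle A,X_t-X^*\rangle^2/\rho^2$. Otherwise let $Y=0$.

For (E4), condition on the pool and the holdout. How a stream sample is used is determined by the earlier stream samples. Lemma 2(c) gives $Y\le900k$. In a proper attempt, the conditional mean is $\|X_t-X^*\|_\Sigma^2/\rho^2$.

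The total failure probability is at most $\delta/2+(8+2^{4L+1})e^{-6L}\le3\delta/4$. Assume from now on that all four events hold.

**Step 2: accepted candidates are accurate.** Consider a regular attempt with $\|\bar X-X^*\|_\vee>\rho/2$, and let $V\in\mathcal V_{q_j}$ be given by Lemma 2(d). Since $|\langle A,V\rangle|\le16\sqrt k$, we have pointwise

$$[\langle A,\bar X-X^*\rangle]_B^2/\rho^2\ge\langle A,V\rangle^2.$$

The average of the left side over the test block is therefore at least $\alpha/2500$. For $j=0$ this is (E2). For $j\ge1$ it follows from (E3), because the population mean is at least $\alpha/4$.

The map $f\mapsto(\hat{\mathbb E}_S[f]_B^2)^{1/2}$ is subadditive. By (E1), the residual in (4) is at least $(1/50-\varepsilon)\sqrt\alpha\,\rho$, so the attempt is rejected.

Thus, in a regular attempt, the first condition in (4) implies $\|\bar X-X^*\|_\vee\le\rho/2$. It then implies the second condition too.

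**Step 3: few proper attempts are rejected.** For allowance $q_j$, the quantity in Lemma 3 satisfies

$$2D\le264\cdot4^jk\rho^2\le\varepsilon^2\alpha n_j\rho^2.$$

In a proper pool attempt, Lemma 3, convexity and (E1) give $\hat{\mathbb E}_S\langle A,\bar X-X^*\rangle^2\le5\varepsilon^2\alpha\rho^2$. The residual is at most $(\sqrt5+1)\varepsilon\sqrt\alpha\,\rho$, so the attempt is accepted.

A proper stream attempt is accepted whenever $\|\bar X-X^*\|_\Sigma\le50\varepsilon\sqrt\alpha\,\rho$. Indeed, (E3) and (E1) then bound its residual by $72\varepsilon\sqrt\alpha\,\rho<\sqrt\alpha\,\rho/100$. By convexity, the conditional means in (E4) therefore sum to more than $2500\varepsilon^2\alpha n_j$ over any rejected proper attempt of size $n_j$.

Summing Lemma 3 over all proper stream attempts and using (E1) gives $\bar Y\le5\varepsilon^2\alpha$ in (E4). Hence $\bar\mu\le11\varepsilon^2\alpha$. It follows that

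$$\text{the rejected proper attempts have total size at most }11M/2500<M/200. \tag{12}$$

**Step 4: the algorithm does not halt above the noise level.** Consider a layer with $\rho\ge\rho_*$, and assume inductively that $\|Z-X^*\|_2\le\rho$ holds in this layer and all earlier ones. This is true for $\ell=0$. Every attempt made so far is then proper or inadequate.

By Lemma 4 and (12), the rejected attempts have total size at most $3Ln_0+M/200$. Every request for stream samples, including a pending one, directly follows a rejected attempt of one quarter its size. The total number of stream samples requested is therefore at most

$$4(3Ln_0+M/200)=3M/4+M/50<M.$$

So the stream does not run out. The attempt $j=J$ has $q_J=k$ and is proper. Its size is $M/16$, so by (12) it cannot be rejected.

Some attempt in the layer is therefore accepted, and Step 2 gives $\|X^{(\ell+1)}-X^*\|_\vee\le\rho/2$. This completes the induction and proves the last claim of the theorem.

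**Step 5: later layers do little harm.** Let $\ell_0$ be the first index with $\rho'=2^{-\ell_0}R<\rho_*$, if there is one. Step 4 gives $\|X^{(\ell)}-X^*\|_2\le2^{-\ell}R$ for all $\ell\le\ell_0$, and for all $\ell$ if there is no such index.

By the second condition in (4), all later layers together move the iterate by at most $4\rho'$. The error therefore stays below $5\rho_*=10^5\sigma/\sqrt\alpha$. This proves (5). ∎

**Choosing $R$ from data.** Take $R=2\max_i|y_i|/\sqrt\alpha$ over a fourth block of $M$ samples, and output zero if $R=0$. Put $\rho=\|X^*\|_2$.

Suppose $\rho>0$ and $\rho\ge\rho_*$. Apply (2) to $X^*$, and apply (7) on the new block to $\langle A,X^*\rangle^2/\rho^2$ and to the variable in (E1). Except with probability $4e^{-6L}\le\delta/4$, this gives $\max_i|y_i|\ge(0.7-\varepsilon)\sqrt\alpha\,\rho$, so $R\ge\rho$.

The only remaining case not covered by the theorem is $R<\rho<\rho_*$. There every iterate has norm at most $4R$, so its error is below $5\rho_*$. Thus (5) holds with probability at least $1-\delta$ for this choice of $R$.

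## D Proof of Theorem 2

Run Algorithm 1 until the first $\ell$ with $2^{-\ell}R\le\rho_*$. With probability at least $1-\delta$, this gives $Z$ with $\|Z-X^*\|_2\le\rho_*$. Then run $K\ge1$ further layers. In layer $i=0,\dots,K-1$, use

$$\rho=2^{-i}\rho_*,\quad q=k,\quad\eta=4^{-i-1},\quad u=L+K-i,\quad n=\lceil32000\,ku/(\alpha\eta)\rceil.$$

Run $n$ steps of (3) on single fresh samples, with the clipped residual replaced by $r_t=[\eta(e_t+\xi_t)]_B$. Here $e_t+\xi_t=y_t-\langle A_t,X_t\rangle$ is observed. Pass $\bar X$ to the next layer without a test.

Suppose the layer starts with $\|Z-X^*\|_2\le\rho$. Put $w_t=r_te_t-r_t^2/2$. As in (6), $\sum_tw_t\le132kL\rho^2$.

Condition on the past, and put $\mu_t=\|X_t-X^*\|_\Sigma^2$ and $v_t=\mu_t+\sigma^2$. Since $\mathbb E[\xi A]=0$, we have $\mathbb E(e_t+\xi_t)e_t=\mu_t$ and $\mathbb E(e_t+\xi_t)^2\le v_t$. Using $|e_t|\le B$ and $|[z]_B-z|\le z^2/(4B)$, we obtain

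$$\mathbb Ew_t\ge\eta\mu_t-\tfrac34\eta^2v_t,\qquad\mathbb Ew_t^2\le\tfrac94B^2\eta^2v_t,\qquad|w_t|\le\tfrac32B^2.$$

The inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with $\eta\le1/4$, now gives

$$\mathbb E\exp\Big(-\frac{w_t}{2B^2}\Big)\le\exp\Big(-\frac{\eta\mu_t-2\eta^2v_t}{2B^2}\Big)\le\exp\Big(-\frac{\eta\mu_t/2-2\eta^2\sigma^2}{2B^2}\Big).$$

So, with probability at least $1-e^{-u}$,

$$\sum_t\big(\eta\mu_t/2-2\eta^2\sigma^2\big)\le\sum_tw_t+2B^2u\le1932\,ku\rho^2.$$

Convexity and the identity $4\eta\sigma^2=\varepsilon^2\alpha\rho^2/4$ give

$$\|\bar X-X^*\|_\Sigma^2\le\frac{3864\,ku\rho^2}{\eta n}+4\eta\sigma^2\le\frac{\alpha\rho^2}4.$$

By Lemma 2(d), this forces $\|\bar X-X^*\|_\vee\le\rho/2$.

The failure probabilities of the $K$ layers sum to at most $\delta$. The total number of samples, including those of Algorithm 1, is at most $C_14^KkL/\alpha$ for an absolute constant $C_1$. Choose the largest $K$ for which this is at most $m$. The final error satisfies

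$$\|\hat X-X^*\|_\vee^2\le4^{-K}\rho_*^2=O\big(\sigma^2kL/(\alpha^2m)\big),$$

which gives both bounds. ∎

## E Proof of Theorem 3

Identify diagonal matrices with vectors. Let $z$ be uniform in $\mathbb F_2^s$, and put $\chi_\omega(z)=(-1)^{\omega\cdot z}$. For an $r$-dimensional subspace $F$,

$$\sum_{\omega\in F}\chi_\omega(z)=2^r\,\mathbf 1\{z\in F^\perp\}.$$

**Part (a).** We use subspace indicators, as in [23]. Let the design vector be $(\chi_\omega(z))_\omega$ with probability $\alpha$ and zero otherwise. Its second moment matrix is $\alpha I$.

Let $x^*=\mathbf 1_F/k$, with $F$ uniform among the at least $2^{r(s-r)}$ subspaces of dimension $r$. Distinct choices are at distance at least $\|x^*\|_2$, so a successful estimator identifies $F$.

For $z\ne0$, we have $\Pr_F(z\in F^\perp)\le1/k$. Given the design vector, a response therefore has entropy at most $\alpha\log_2(ek)/k\le3\alpha r/k$ bits on average. Fano's inequality gives

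$$3\alpha rm/k\ge r(s-r)/2-1\ge rs/8,$$

which is the claimed bound.

A uniform Pauli matrix is diagonal with probability $1/d$, and its diagonal is then a uniform vector $(\chi_\omega(z))_\omega$. Otherwise its diagonal is zero. The same proof therefore applies to $X^*=\operatorname{diag}(x^*)$.

**Part (b), Step 1: the design.** Let $b$ be uniform in $\{\pm1\}^k$ and independent of $z$, and let $\bar b$ be the average of its entries. Define the features

$$a_i=b_i/2\quad(i\in[k]),\qquad a_\omega=(\chi_\omega(z)+\bar b/60)/2\quad(\omega\in\mathbb F_2^s).$$

They are bounded by one. The functions $b_i$ and $\chi_\omega$ are orthonormal, so

$$2\|v\|_\Sigma=\Big\|v+\frac{\sum_\omega v_\omega}{60k}\mathbf 1_{[k]}\Big\|_2\ge\|v\|_2-\frac{\|v\|_1}{60\sqrt k}.$$

This proves (2) with $\alpha=1/16$.

Let $x^*=\mathbf 1_{[k]}$, so that $y=k\bar b/2$. Suppose that some $r$-dimensional $F$ has no sampled $z$ in $F^\perp$. Then $120\cdot\mathbf 1_F$ fits every observation and has only $k/2$ nonzero entries. Every sparsest fit therefore vanishes on at least half of $[k]$, which gives the stated error.

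**Part (b), Step 2: such a subspace exists.** This is the second moment argument of [14]. Let $Y$ count the suitable subspaces, and put $\pi=2^{-r}$.

For $F,F'$ with $\dim(F\cap F')=j$, the probability that both are suitable, divided by the product of the two probabilities, is

$$\Big(1+\frac{(2^j-1)\pi^2}{(1-\pi)^2}\Big)^m.$$

This equals 1 for $j=0$. For $1\le j\le r$ it is at most $\exp(4m2^j\pi^2)\le e^{js/5}$, because $m\le2^rrs/20$ and $2^j/j\le2^r/r$.

For independent uniform $F$ and $F'$, a union bound over the $j$-dimensional subspaces of $F$ gives

$$\Pr\big(\dim(F\cap F')\ge j\big)\le2^{rj}\,2^{-(s-r)j}\le2^{-js/2}.$$

Chebyshev's inequality now yields

$$\Pr(Y=0)\le\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\sum_{j\ge1}2^{-js/2}e^{js/5}\le\frac1{e^{s/7}-1}.\qquad∎$$
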